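\documentclass[aps,pre,onecolumn,amsmath,amssymb,10pt]{revtex4-1}
\usepackage{amsthm}

\newcommand{\ct}{\mathsf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Contour dynamic mode decomposition for stochastic Koopman analysis\\ without white observation noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic mode decomposition (DMD) estimates the spectrum of the Koopman operator from time series. For random dynamical systems observed with noise, subspace DMD converges to the stochastic Koopman operator on an invariant subspace. However, it needs white observation noise, and an arbitrarily weak colored noise can bias it. In this paper, we propose {\em contour DMD}, which projects the snapshots onto instruments built from the complex zeros of their moment generating function. Under ergodicity and tail conditions, its output converges almost surely if the noise is independent of the state and, in every direction, the first zero of the signal lies closer to the origin than that of the noise. The noise may be biased, non-Gaussian, nonstationary, or deterministic, and the Koopman matrix may be singular. If the correlations of the state are summable, the error with $m$ snapshots is of order $m^{-1/2}$, uniformly over the noise. The threshold is exact for every system, since no estimator succeeds when the two zeros are equally far. For bounded observables, the result covers ergodic Gaussian noise of any strength and color. For a diffusing phase oscillator, a variant removes any independent noise with up to $85\%$ of the signal variance.
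\end{abstract}

\maketitle

\section{Introduction}

The Koopman operator describes a nonlinear system through the linear evolution of its observables, and its eigenvalues give the frequencies and decay rates of the dynamics. For a system driven by process noise, this role is played by the stochastic Koopman operator, which sends an observable to its expected value one step later \cite{Mezic05}.

Dynamic mode decomposition (DMD) \cite{Rowley09,Schmid10} estimates these eigenvalues by regressing each snapshot on the previous one. {\em Observation noise} biases this regression, and total-least-squares variants \cite{Dawson16,Hemati17} correct the bias only for deterministic dynamics. Takeishi, Kawahara, and Yairi \cite{TKY} treated both kinds of noise at once. Their main theorem states that {\em subspace DMD} converges to the matrix of the stochastic Koopman operator on an invariant subspace, provided that the observation noise is white and a rank condition holds. Wanner and Mezi\'c \cite{WM} admitted more general noise, given a second observable whose noise is independent of that of the first. Zhang {\em et al.}\ \cite{Zhang25} proved finite-sample bounds for instrumental variables in stable, invertible linear systems with white Gaussian noise. Gassiat {\em et al.}\ \cite{GLL} identified a hidden Markov signal under independent and identically distributed (i.i.d.) noise of unknown law.

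These results need a measurement that is known to be unrelated to the current observation error, and this is normally an earlier snapshot. Sensor drift, filtered electronic noise, and interference from a neighboring system leave no such snapshot. The classical remedy is to use higher cumulants \cite{Geary42,Reiersol50,Deistler86,Mendel91}. It requires the relevant cumulants of the noise to vanish, as they do for Gaussian noise, and its sampling error depends on the memory of the noise.

In this paper, we remove whiteness without putting another noise model in its place. The moment generating function of the data is asymptotically the product of those of the signal and the noise. At a zero of the signal factor, the noise drops out of the regression, whatever its temporal structure. Integrating around such zeros gives an algorithm that we call {\em contour DMD}. We prove that it converges almost surely without a rank condition (Theorem~\ref{thm:main}), that it attains the rate $m^{-1/2}$ uniformly over the noise (Theorem~\ref{thm:rate}), and that its noise threshold cannot be improved by any method (Theorem~\ref{thm:sharp}). We then give a single estimator whose range of convergence strictly contains that of the theorem in \cite{TKY} (Theorem~\ref{thm:both}), and a variant for noise with finite variance only (Theorem~\ref{thm:variance}).

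Section~\ref{sec:background} recalls the setting and subspace DMD. Section~\ref{sec:main} contains the results, and Section~\ref{sec:examples} applies them to examples. Section~\ref{sec:discussion} discusses related ideas and limitations, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Stochastic Koopman operator on an invariant subspace}

Consider the random dynamical system $x_{t+1}=f(x_t,\omega_t)$, where the $\omega_t$ are i.i.d.\ and independent of $x_0$. Throughout, $x_0$ is drawn from an ergodic stationary probability measure $\mu$. The stochastic Koopman operator on $L^2(\mu)$ is $\cK\phi(x)=\E[\phi(f(x,\omega))]$.

Let $\F$ be $\R$ or $\C$, and let $g$ be an $\F^n$-valued observable in $L^2(\mu)$ such that
\begin{equation}
\cK g=Kg+c
\end{equation}
for some $K\in\F^{n\times n}$ and $c\in\F^n$. Thus the components of $g$ and the constant function span an invariant subspace. The offset $c$ lets us leave the constant out of $g$. With $g_t=g(x_t)$, the state and the observations satisfy
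\begin{equation}\label{eq:model}
g_{t+1}=Kg_t+c+e_t,\qquad y_t=g_t+w_t .
\end{equation}
Here $\E[e_t\mid x_0,\dots,x_t]=0$, and $w_t\in\F^n$ is the observation noise. The task is to estimate $K$ from the data matrices $Y_j=[\,y_j\ \cdots\ y_{j+m-1}\,]$.

\subsection{Subspace DMD}

Subspace DMD projects the rows of $(Y_2,Y_3)$ onto the row space of $(Y_0,Y_1)$. It splits the matrix of the $n$ leading left singular vectors of the result into an upper and a lower block, and multiplies the lower block by the pseudoinverse of the upper one. Theorem~1 of \cite{TKY} asserts almost sure convergence to $K$ when the past data have full rank and the following holds.

\begin{assumption}[White noise]\label{as:white}
The offset $c$ is zero. The pairs $(\omega_t,w_t)$ are i.i.d.\ and independent of $x_0$, and $w_t$ has mean zero and finite variance. The matrix $KG+R$ is invertible, where $G=\E[g_0g_0^\ct]$ and $R=\E[e_0w_0^\ct]$.
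\end{assumption}

We have read the white noise of \cite{TKY} as independent draws, which is how the law of large numbers is applied there. If $R=0$, the rank condition forces $K$ to be invertible. The next observation shows that second moments cannot go beyond white noise.

\begin{proposition}\label{prop:fail}
Let $n=1$, $\F=\R$, $|\lambda|<1$, and $\epsilon>0$. For every $\lambda'$ close enough to $\lambda$, there is a stationary Gaussian noise of variance $\epsilon$ with the following property. A centered unit-variance signal with $K=\lambda$, observed through this noise, has the same autocovariance as one with $K=\lambda'$ observed through white noise of variance $\epsilon$.
\end{proposition}
\begin{proof}
The first signal has autocovariance $\lambda^{|\tau|}$, so its spectral density is the Poisson kernel $p_\lambda$, which has mean one. If $\sup|p_{\lambda'}-p_\lambda|\le\epsilon$, take the noise with spectral density $\epsilon+p_{\lambda'}-p_\lambda$.
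\end{proof}

Subspace DMD uses only second moments, so it has the same limit in the two situations. If the signals are Gaussian autoregressions, the two data sets even have the same law. Some non-Gaussianity of the signal is therefore necessary for what follows.

\section{Stochastic Koopman analysis with general observation noise}
\label{sec:main}

Identify $\F^n$ with $\R^d$, where $d=n$ or $2n$, and write $a\cdot y=\operatorname{Re}(a^\ct y)$. Extend this pairing to $\zeta\cdot y$ for $\zeta\in\C^d$ by complex linearity in $\zeta$. A {\em direction} is a unit vector $a\in\R^d$, and for $z\in\C$ the product $za$ is taken in $\C^d$. Let $\cB_T=\{\zeta\in\C^d:|\zeta|<T\}$. Sums over $t$ run from $0$ to $m-1$ unless stated otherwise. The moment generating functions of the signal, the noise, and the data are
\begin{equation}
M_g(\zeta)=\E[e^{\zeta\cdot g_0}],\qquad
\hat M_w(\zeta)=\frac1m\sum_t e^{\zeta\cdot w_t},\qquad
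\hat M_y(\zeta)=\frac1m\sum_t e^{\zeta\cdot y_t}.
\end{equation}
Only the last of these is known to the algorithm.

\subsection{Conditions on dynamics and noise}

The first condition prevents the noise from resonating with the state.

\begin{assumption}\label{as:indep}
The sequence $(w_t)$ is independent of $(x_t)$, and one of the following holds.
\begin{enumerate}
\item[(a)] The joint process $(x_t,w_t)$ is stationary and ergodic.
\item[(b)] $\cK^\tau\phi\to\int\phi\,d\mu$ in $L^2(\mu)$ as $\tau\to\infty$, for every $\phi\in L^2(\mu)$.
\end{enumerate}
\end{assumption}

Case (a) holds for every ergodic system if the noise is stationary and weakly mixing. Case (b) holds for every aperiodic positive Harris recurrent system, and it puts no restriction on the noise.

\begin{assumption}\label{as:signal}
There is $T>0$ such that $\E[e^{2T|g_0|}]<\infty$ and, for each direction $a$, the function $z\mapsto M_g(za)$ has a zero in $|z|<T$.
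\end{assumption}

We will see that this holds whenever $g$ is bounded and no $a\cdot g$ is constant. Let $\rho(a)$ be the smallest modulus of a zero of $M_g(za)$. By Hurwitz's theorem, $\rho$ is continuous and positive. Hence, for $\kappa\ge0$, the set
\begin{equation}
\cD_\kappa=\{za:\ a\text{ a direction},\ |z|\le(1+\kappa)\rho(a)\}
\end{equation}
is compact.

\begin{assumption}[Margin $\kappa$]\label{as:noise}
$\cD_\kappa\subset\cB_T$ and, almost surely,
\begin{equation*}
\limsup_{m\to\infty}\frac1m\sum_t e^{2T|w_t|}<\infty,\qquad
\liminf_{m\to\infty}\ \min_{\cD_\kappa}|\hat M_w|>0 .
\end{equation*}
\end{assumption}

This condition concerns only the histogram of the values $w_t$, and not their order in time. For stationary ergodic noise, its last part says that $\E[e^{\zeta\cdot w_0}]$ has no zero in $\cD_\kappa$.

\subsection{Statistics of exponentially weighted snapshots}

The lemmas of this section are proved in the Appendix.

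\begin{lemma}\label{lem:decouple}
Suppose Assumption~\ref{as:indep} holds. Let $\phi\in L^2(\mu)$, and let $v_t$ be a fixed function of $(w_t,w_{t+1},w_{t+2})$ with $\sum_t|v_t|^2=O(m)$ almost surely. Then $m^{-1}\sum_t(\phi(x_t)-\int\phi\,d\mu)v_t\to0$ almost surely. If $j\ge0$ and $e_j\phi(x_0)$ is square integrable, then also $m^{-1}\sum_te_{t+j}\phi(x_t)v_t\to0$ almost surely.
\end{lemma}

Put $u_t=c+w_{t+1}-Kw_t$, so that $y_{t+1}-Ky_t=e_t+u_t$. Define
\begin{equation}
F_j(\zeta)=\frac1m\sum_t y_{t+j}e^{\zeta\cdot y_t},\qquad
U_j(\zeta)=\frac1m\sum_t u_{t+j}e^{\zeta\cdot w_t}.
\end{equation}

\begin{lemma}\label{lem:factor}
Suppose Assumption~\ref{as:indep} holds. Almost surely,
\begin{equation}\label{eq:factor}
\hat M_y-M_g\hat M_w\to0,\qquad F_{j+1}-KF_j-M_gU_j\to0\quad(j=0,1),
\end{equation}
and all the functions involved stay bounded, uniformly on the following sets:
\begin{enumerate}
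\item[(i)] compact subsets of $\cB_T$, if the exponential moment bounds in Assumptions~\ref{as:signal} and~\ref{as:noise} hold;
\item[(ii)] compact subsets of $i\R^d$, if $\sum_t|w_t|^2=O(m)$ almost surely.
\end{enumerate}
\end{lemma}

By Eq.~\eqref{eq:factor}, the ratio $(F_1-KF_0)/\hat M_y$ is close to $U_0/\hat M_w$ away from the zeros of $\hat M_y$. The latter function is unknown and need not converge, but it is holomorphic wherever $\hat M_w\ne0$. A contour integral therefore annihilates it. In contrast, $F_0/\hat M_y$ has poles near the zeros of $M_g$, and these survive the integration.

To choose the contour, fix $0<\kappa\le1$ and a direction $a$. Let $\hat\rho(a)$ be the smallest modulus of a zero of $z\mapsto\hat M_y(za)$. Let $r(a)$ be the smallest $r\in[\hat\rho(a),(1+\kappa)\hat\rho(a)]$ that maximizes $\min_{|z|=r}|\hat M_y(za)|$. Since zeros are isolated, this maximum is positive and $r(a)>\hat\rho(a)$. For a scalar or vector function $F$, put
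\begin{equation}
\cI_a[F]=\frac1{2\pi i}\oint_{|z|=r(a)}\frac{F(za)}{\hat M_y(za)}\,dz .
\end{equation}

\begin{lemma}\label{lem:contour}
Suppose Assumption~\ref{as:signal} holds. Let $0<\kappa_0\le1$ and $T'<T$ satisfy $\cD_{\kappa_0}\subset\cB_{T'}$, and let $\|\cdot\|_\infty$ be the supremum norm on $\cB_{T'}$. For all $\Lambda,\beta>0$ there are $\delta_0,C,p>0$, independent of $m$ and of the data, with the following property. Suppose that
\begin{equation*}
\|\hat M_w\|_\infty\le\Lambda,\qquad \min_{\cD_{\kappa_0}}|\hat M_w|\ge\beta,\qquad
\|\hat M_y-M_g\hat M_w\|_\infty\le\delta\le\delta_0 .
\end{equation*}
Then, for every $0<\kappa\le\kappa_0$ and every direction $a$, the radius $r(a)$ is defined, and
\begin{equation}\label{eq:contour}
|\cI_a[F_0]|\le C\kappa^{-p},\qquad
|\cI_a[F]|\le C\kappa^{-p}\bigl(\|F-M_gU\|_\infty+\delta\|U\|_\infty\bigr)
\end{equation}
for all bounded holomorphic $F,U:\cB_{T'}\to\C^n$.
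\end{lemma}

\subsection{Contour DMD}

Define the instrument $\psi(a)$ as the column vector with entries
\begin{equation}\label{eq:psi}
\psi_t(a)=\frac1{2\pi i}\oint_{|z|=r(a)}\frac{e^{z\,a\cdot y_t}}{\hat M_y(za)}\,dz,\qquad 0\le t<m .
\end{equation}
The entries are real by conjugation symmetry, and $m^{-1}Y_j\psi(a)=\cI_a[F_j]$. We select $n$ directions in turn. For $k=1,\dots,n$, choose by a fixed measurable rule a direction $a_k$ with $a_k^\ct b_l=0$ for all $l<k$, and set $b_k=m^{-1}Y_0\psi(a_k)\in\F^n$. Finally, let
\begin{equation}\label{eq:est}
\Psi=[\,\psi(a_1)\ \cdots\ \psi(a_n)\,],\qquad B_j=\frac1mY_j\Psi,\qquad \hat K=B_1B_0^{-1}.
\end{equation}
If one of the functions $\hat M_y(za_k)$ has no zero, set $\hat K=0$.

\begin{theorem}\label{thm:main}
Let $0<\kappa\le1$. Suppose Assumptions~\ref{as:indep} and~\ref{as:signal} hold, and Assumption~\ref{as:noise} holds with margin $\kappa$. Then $\hat K\to K$ almost surely as $m\to\infty$.
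\end{theorem}
\begin{proof}
We first show that $B_0$ is invertible whenever it is defined. By the argument principle,
\begin{equation*}
\operatorname{Re}(a_k^\ct b_k)=\frac1m\sum_t(a_k\cdot y_t)\psi_t(a_k)
=\frac1{2\pi i}\oint_{|z|=r(a_k)}\frac{\frac{d}{dz}\hat M_y(za_k)}{\hat M_y(za_k)}\,dz
\end{equation*}
is the number of zeros inside the contour, which is at least one. Hence $[\,a_1\cdots a_n\,]^\ct B_0$ is triangular, and its diagonal entries have modulus at least one. The $a_k$ are unit vectors, so Hadamard's inequality gives
\begin{equation}\label{eq:det}
|\det B_0|\ge1,\qquad\text{and therefore}\qquad \|B_0^{-1}\|\le\|B_0\|^{n-1}.
\end{equation}

Now fix $T'<T$ with $\cD_\kappa\subset\cB_{T'}$, and put
\begin{equation}\label{eq:delta}
\delta_m=\|\hat M_y-M_g\hat M_w\|_\infty+\|F_1-KF_0-M_gU_0\|_\infty .
\end{equation}
By Lemma~\ref{lem:factor}(i), almost surely $\delta_m\to0$, and $\|\hat M_w\|_\infty$ and $\|U_0\|_\infty$ stay bounded. By Assumption~\ref{as:noise}, Lemma~\ref{lem:contour} then applies for all large $m$, with $\kappa_0=\kappa$ and constants depending on the sample path. It holds for all directions at once, so it does not matter that the $a_k$ depend on the data. Taking $F=F_1-KF_0$ and $U=U_0$ gives
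\begin{equation*}
\|B_0\|\le C\kappa^{-p},\qquad \|B_1-KB_0\|\le C\kappa^{-p}\delta_m .
\end{equation*}
Here and below, $C$ may change from line to line. With Eq.~\eqref{eq:det}, we obtain
\begin{equation}\label{eq:err}
\|\hat K-K\|=\|(B_1-KB_0)B_0^{-1}\|\le C\kappa^{-np}\delta_m ,
\end{equation}
which tends to zero.
\end{proof}

The construction is summarized below.

\begin{algorithm}[Contour DMD]\label{alg:cdmd}\leavevmode
\begin{enumerate}
\item Form $Y_0$ and $Y_1$, and choose $0<\kappa\le1$.
\item For $k=1,\dots,n$, pick a direction $a_k$ orthogonal to $b_1,\dots,b_{k-1}$, compute $\psi(a_k)$ from Eq.~\eqref{eq:psi}, and set $b_k=m^{-1}Y_0\psi(a_k)$.
\item Form $\hat K=(Y_1\Psi)(Y_0\Psi)^{-1}$.
\item Output the eigenvalues of $\hat K$, with its eigenvectors as the dynamic modes.
\end{enumerate}
\end{algorithm}

\begin{remark}
This is subspace DMD with a different projection: the rows of $(Y_0,Y_1)$ are projected onto the span of the instruments rather than onto past snapshots. Equation~\eqref{eq:det} takes the place of the rank condition, so $K$ may be singular.
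\end{remark}

\subsection{Rate of convergence and exact threshold}

For a rate, we need the correlations of the state to be summable:
\begin{equation}\label{eq:gamma}
\Gamma=\sup_{\zeta\in\cB_T}\sum_{\tau\ge0}\bigl|\operatorname{Cov}(e^{\zeta\cdot g_\tau},e^{\zeta\cdot g_0})\bigr|<\infty .
\end{equation}
Under Assumption~\ref{as:signal}, this holds if $\cK$ has spectral radius less than one on the mean-zero functions. No decay of correlations is asked of the noise.

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{as:signal} and Eq.~\eqref{eq:gamma} hold. Let $0<\kappa_0\le1$ satisfy $\cD_{\kappa_0}\subset\cB_T$, and let $\Lambda,\beta>0$. There are $C$ and $q$ such that
\begin{equation}
\E\bigl[\min(1,\|\hat K-K\|^2)\bigr]\le\frac{C}{\kappa^q\,m}
\end{equation}
for all $m\ge1$, all $0<\kappa\le\kappa_0$, and all deterministic sequences $w_0,\dots,w_m$ with
\begin{equation}\label{eq:class}
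\frac1m\sum_{t=0}^me^{2T|w_t|}\le\Lambda,\qquad \min_{\cD_{\kappa_0}}|\hat M_w|\ge\beta .
\end{equation}
\end{theorem}
\begin{proof}
Choose $T'<T''<T$ with $\cD_{\kappa_0}\subset\cB_{T'}$. For $\zeta\in\cB_{T''}$, write
\begin{equation}\label{eq:split}
\begin{aligned}
\hat M_y-M_g\hat M_w&=\frac1m\sum_t\bigl(e^{\zeta\cdot g_t}-M_g\bigr)e^{\zeta\cdot w_t},\\
F_{j+1}-KF_j-M_gU_j&=\frac1m\sum_t\bigl(e^{\zeta\cdot g_t}-M_g\bigr)u_{t+j}e^{\zeta\cdot w_t}
+\frac1m\sum_te_{t+j}e^{\zeta\cdot g_t}e^{\zeta\cdot w_t},
\end{aligned}
\end{equation}
and take $j=0$. For $s,s',s''\ge0$, comparison with the largest of the three numbers gives
\begin{equation}\label{eq:elem}
(1+s'+s'')^2e^{2T''s}\le C\bigl(e^{2Ts}+e^{2Ts'}+e^{2Ts''}\bigr).
\end{equation}
Hence the weights $v_t=e^{\zeta\cdot w_t}$ and $v_t=u_te^{\zeta\cdot w_t}$ satisfy $\sum_t|v_t|^2\le Cm$. For the same reason, $\E|e_0e^{\zeta\cdot g_0}|^2\le C$.

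The first two averages in Eq.~\eqref{eq:split} have mean square at most $2\Gamma m^{-2}\sum_t|v_t|^2\le C/m$. The third is an average of martingale differences, so its mean square is also at most $C/m$. For a holomorphic function $h$, the mean value inequality gives $\sup_{\cB_{T'}}|h|^2\le C\int_{\cB_{T''}}|h|^2$. Thus $\E[\delta_m^2]\le C/m$, with $\delta_m$ as in Eq.~\eqref{eq:delta}.

The norms $\|\hat M_w\|_\infty$ and $\|U_0\|_\infty$ are bounded uniformly over the class~\eqref{eq:class}. When $\delta_m\le\delta_0$, Lemma~\ref{lem:contour} therefore gives Eq.~\eqref{eq:err} with a uniform constant. When $\delta_m>\delta_0$, we have $1\le\delta_m/\delta_0$. In both cases, $\min(1,\|\hat K-K\|)\le C\kappa^{-np}\delta_m$, and we may take $q=2np$.
\end{proof}

By conditioning, the bound extends to any random noise that is independent of the state and satisfies Eq.~\eqref{eq:class}. The order $m^{-1/2}$ is optimal in general. Indeed, for a symmetric two-state chain without noise, estimating $K$ amounts to estimating a Bernoulli parameter. The dependence on $\kappa$ also shows that the margin need not be known.

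\begin{corollary}\label{cor:adapt}
Suppose the noise is independent of the state, Assumption~\ref{as:signal} and Eq.~\eqref{eq:gamma} hold, and Assumption~\ref{as:noise} holds with margin $0$. Then the choice $\kappa=1/\log m$ gives $\hat K\to K$ in probability.
\end{corollary}
\begin{proof}
Condition on the noise. The functions $\hat M_w$ are equicontinuous on compact subsets of $\cB_T$, and $\cD_{\kappa_0}$ lies within distance $\kappa_0T$ of $\cD_0$. Hence Eq.~\eqref{eq:class} holds for some $\kappa_0,\Lambda,\beta>0$ and all large $m$. Apply Theorem~\ref{thm:rate} and dominated convergence.
\end{proof}

Margin $0$ excludes zeros of the noise from the closed discs $|z|\le\rho(a)$. Open discs are not enough, for any system and any method.

\begin{theorem}\label{thm:sharp}
Take any system that satisfies Assumption~\ref{as:signal}. There are a second system, with the same $\mu$ and $g$ and a matrix $K'\ne K$, and a stationary noise for each of the two systems, such that
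\begin{enumerate}
\item[(i)] Assumption~\ref{as:indep}(a) holds in both cases;
\item[(ii)] each noise has the same one-time law as $g_0$, so its moment generating function has no zero $za$ with $|z|<\rho(a)$;
\item[(iii)] the two observed sequences have the same law.
\end{enumerate}
In particular, no estimator converges in probability to the true matrix in both cases. If the first system satisfies Eq.~\eqref{eq:gamma}, so does the second.
\end{theorem}
\begin{proof}
Let the second system make a step of the first with probability $1/2$ and stay in place otherwise. It preserves $\mu$, its operator is $\cK'=(I+\cK)/2$, and its matrix is $K'=(I+K)/2$. If $K$ were $I$, then $g_t$ would be a stationary square-integrable martingale. It would then be constant by ergodicity, contrary to Assumption~\ref{as:signal}. Hence $K'\ne K$.

The binomial expansion gives $\|\cK'^\tau(I-\cK)\|\le2^{1-\tau}\binom{\tau}{\lfloor\tau/2\rfloor}\to0$. By ergodicity, the range of $I-\cK$ is dense in the mean-zero functions. So the second system satisfies the condition in Assumption~\ref{as:indep}(b), and it is mixing. Independent stationary trajectories $(x_t)$ and $(x'_t)$ of the two systems are therefore jointly ergodic. The sequence $y_t=g(x_t)+g(x'_t)$ can be read with either term as the signal and the other as the noise, which proves (i)--(iii).

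The covariances of the second system are binomial averages of those of the first. Since $\sum_\tau\binom\tau k2^{-\tau}=2$ for each $k$, its constant in Eq.~\eqref{eq:gamma} is at most $2\Gamma$.
\end{proof}

\subsection{One estimator for white and general noise}

Theorem~\ref{thm:main} does not by itself contain the theorem of \cite{TKY}, which admits Gaussian signals, heavier tails, and $R\ne0$. The two settings can be combined without knowing which one holds. We use a specification test in the manner of Bierens \cite{Bierens82}. Let $\tilde K$ be the minimum-norm minimizer over $A\in\F^{n\times n}$ of
\begin{equation}
Q(A)=\int_{\xi\in\R^d,\ |\xi|\le1}|F_2(i\xi)-AF_1(i\xi)|^2\,d\xi .
\end{equation}
Set $K^\star=\tilde K$ if $Q(\tilde K)\le m^{-1/2}$, and $K^\star=\hat K$ otherwise.

\begin{theorem}\label{thm:both}
Suppose either that Assumption~\ref{as:white} holds, or that $K$ is invertible and the hypotheses of Theorem~\ref{thm:main} hold. Then $K^\star\to K$ almost surely.
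\end{theorem}
\begin{proof}
Suppose Assumption~\ref{as:white} holds. We have $y_{t+2}-Ky_{t+1}=(e_{t+1}-Kw_{t+1})+w_{t+2}$. After multiplication by $e^{i\xi\cdot y_t}$, each of the two terms is a martingale difference sequence of bounded variance in the Hilbert space $L^2(|\xi|\le1)$. Since $\sum t^{-3/2}<\infty$, martingale convergence and Kronecker's lemma show that their sums are $o(m^{3/4})$. Thus $Q(\tilde K)\le Q(K)=o(m^{-1/2})$, and $K^\star=\tilde K$ for all large $m$.

By the ergodic theorem, $F_1(i\xi)$ converges in this Hilbert space to $\Phi(\xi)=\E[y_1e^{i\xi\cdot y_0}]$. If $a^\ct\Phi$ vanishes on the ball, differentiation at zero gives $0=a^\ct\E[y_1y_0^\ct]=a^\ct(KG+R)$, so $a=0$. The components of $\Phi$ are therefore linearly independent. Since $(\tilde K-K)F_1$ has norm at most $2Q(K)^{1/2}\to0$, we obtain $\tilde K\to K$.

Now consider the second case, in which $\hat K\to K$. Suppose that, along a subsequence, $Q(\tilde K)\le m^{-1/2}$ and $s=\|\tilde K-K\|^{-1}$ is bounded. Put $A=s(\tilde K-K)$, so that $\|A\|=1$, and
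\begin{equation*}
h=s(F_2-\tilde KF_1)=s(F_2-KF_1)-AF_1 .
\end{equation*}
By Lemma~\ref{lem:factor}(i), these functions are locally uniformly bounded on $\cB_T$. Every locally uniform limit of them vanishes on a neighborhood of zero in $i\R^d$, and hence identically. By Montel's theorem, $h\to0$ locally uniformly.

Lemma~\ref{lem:contour} with $U=0$ now gives $s(B_2-KB_1)-AB_1\to0$. With $U=U_j$ and Eq.~\eqref{eq:factor}, it gives $B_{j+1}-KB_j\to0$ for $j=0,1$. Hence $AKB_0\to0$. But $K$ is invertible and $B_0^{-1}$ is bounded by Eq.~\eqref{eq:det}, which contradicts $\|A\|=1$. So $\tilde K\to K$ along the values of $m$ at which it is selected.
\end{proof}

\subsection{Noise with finite variance only}

If the signal has suitable zeros on the imaginary axes, exponential moments are unnecessary. Given $\xi_1,\dots,\xi_n\in\R^d$, let $C_j=[\,F_j(i\xi_1)\ \cdots\ F_j(i\xi_n)\,]$.

\begin{theorem}\label{thm:variance}
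Suppose Assumption~\ref{as:indep} holds and that, for some constants $r_*,\beta>0$, almost surely
\begin{equation*}
\sum_t|w_t|^2=O(m),\qquad \liminf_{m\to\infty}\ \min_{|\xi|\le r_*}|\hat M_w(i\xi)|\ge\beta .
\end{equation*}
Suppose that $M_g(i\xi_k^*)=0$ at points $\xi_1^*,\dots,\xi_n^*$ of the ball $|\xi|\le r_*$, and that the matrix $B_*$ with columns $\E[g_0e^{i\xi_k^*\cdot g_0}]$ is invertible. Fix $\ell>\|B_*^{-1}\|/\beta$. Choose $\xi_1,\dots,\xi_n$ in this ball to minimize $\sum_k|\hat M_y(i\xi_k)|$ subject to $\|C_0^{-1}\|\le\ell$. Then $C_1C_0^{-1}\to K$ almost surely.
\end{theorem}
\begin{proof}
Split $y_t=g_t+w_t$ in $F_0(i\xi_k^*)$ and apply Lemma~\ref{lem:decouple} to both parts. The second part tends to zero because $M_g(i\xi_k^*)=0$. At the starred points, we therefore have $C_0=B_*\operatorname{diag}(\hat M_w(i\xi_k^*))+o(1)$. These points are feasible for all large $m$, and their objective tends to zero by Lemma~\ref{lem:factor}(ii).

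Consequently, the chosen points satisfy $\hat M_y(i\xi_k)\to0$. The first limit in Eq.~\eqref{eq:factor} and the lower bound on $\hat M_w$ give $M_g(i\xi_k)\to0$. The second limit then gives $C_1-KC_0\to0$, and $\|C_0^{-1}\|\le\ell$ completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Bounded observables}

Let $g$ be bounded, and suppose that the variance $\sigma^2(a)$ of $a\cdot g_0$ is positive for every direction $a$. Let $L(a)$ be half the length of the smallest interval that contains $a\cdot g_0$ almost surely.

\begin{proposition}\label{prop:bounded}
In this situation, $\rho(a)\le32L(a)/(3\pi\sigma^2(a))$, and Assumption~\ref{as:signal} holds for all large $T$. Algorithm~\ref{alg:cdmd} with $\kappa\le0.1$ converges almost surely for each of the following kinds of noise independent of the state.
\begin{enumerate}
\item[(i)] The noise is stationary and weakly mixing, and the law of $w_0$ is infinitely divisible with all exponential moments finite. This includes ergodic Gaussian noise of any mean, strength, and spectrum.
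\item[(ii)] The system satisfies Assumption~\ref{as:indep}(b), and the noise is any sequence such that, for each direction $a$, all the values $a\cdot w_t$ lie in an interval of half-length $0.4\,\sigma^2(a)/L(a)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Shifting $a\cdot g$ does not move the zeros, so assume $|a\cdot g|\le L$. Suppose $M_g(za)$ has no zero in $|z|\le r$. Then $\log|M_g(za)|$ is harmonic there, vanishes at the origin, and is at most $L|\operatorname{Re}z|$. The second Taylor coefficient of $\log M_g(za)$ is $\sigma^2/2$, so
\begin{equation*}
\frac{\pi\sigma^2r^2}{2}=\int_0^{2\pi}(1+\cos2\varphi)\log|M_g(re^{i\varphi}a)|\,d\varphi
\le2Lr\int_0^{2\pi}|\cos\varphi|^3d\varphi=\frac{16Lr}{3}.
\end{equation*}
This bounds $\rho(a)$. The bound is uniform in $a$ because $\sigma^2$ is continuous and positive.

In case (i), the L\'evy--Khintchine formula extends to all complex arguments \cite[Theorem~25.17]{Sato}. Thus $\E[e^{\zeta\cdot w_0}]$ is the exponential of an entire function and has no zeros. Assumptions~\ref{as:indep}(a) and~\ref{as:noise} follow.

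In case (ii), let $s_0$ be the midpoint of the interval. For $za\in\cD_\kappa$, we have
\begin{equation*}
|z(a\cdot w_t-s_0)|\le1.1\cdot0.4\cdot\frac{32}{3\pi}<1.5<\frac\pi2 .
\end{equation*}
Hence $\operatorname{Re}[e^{-zs_0}\hat M_w(za)]\ge e^{-1.5}\cos1.5>0$. Since the noise is bounded, Assumption~\ref{as:noise} follows. In both cases, Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Oscillator with phase diffusion}

Consider the phase model $\theta_{t+1}=\theta_t+\omega_t \pmod{2\pi}$ with $g=(e^{i\theta},\dots,e^{in\theta})$. Its matrix is $K=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, where $\lambda_k=\E[e^{ik\omega}]$. Assume $\sup_{k\ge1}|\lambda_k|<1$, as is the case whenever $\omega$ has a density. Then $\mu$ is uniform, and Assumption~\ref{as:indep}(b) and Eq.~\eqref{eq:gamma} hold. The signal has variance $1/2$ in every direction, so Proposition~\ref{prop:bounded} applies. If $n\ge2$ and $\omega$ is uniform on an interval of length $\pi$, then $\lambda_2=0$. In that case, the rank condition of \cite{TKY} fails even for independent white noise, while contour DMD still converges.

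Theorem~\ref{thm:variance} gives a threshold in terms of variance alone. Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$. Choose $\xi_k^*$ of length $j_0$ with $\xi_k^*\cdot g=j_0\cos k\theta$, so that $M_g(i\xi_k^*)=J_0(j_0)=0$. By the Jacobi--Anger expansion, $B_*$ is triangular with diagonal entries $iJ_1(j_0)\ne0$.

The function $\cos s+s^2/\pi$ is minimized at $s=\pm\pi/2$, so $\cos s\ge\pi/4-s^2/\pi$ for all real $s$. Let $V_m$ be the largest sample variance of $a\cdot w_t$ over all directions $a$. Centering the noise gives
\begin{equation*}
|\hat M_w(i\xi)|\ge\frac\pi4-\frac{j_0^2V_m}{\pi}\qquad\text{for }|\xi|\le j_0 .
\end{equation*}
If $\limsup V_m\le0.425$, we may therefore take $r_*=j_0$ and $\beta=0.003$. For every $n$, the matrix $K$ is then recovered under {\em any} independent noise of bounded mean square with at most $85\%$ of the signal variance. By Theorem~\ref{thm:sharp}, no estimator achieves this at $100\%$.

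\section{Discussion}
\label{sec:discussion}

\subsection{Relation to cumulant methods and blind deconvolution}

That non-Gaussianity can identify a regression with errors in the variables goes back to Geary \cite{Geary42} and Reiers{\o}l \cite{Reiersol50}. For dynamical models, see \cite{Deistler86,Mendel91}. The number $\rho(a)$ is the radius of convergence of the cumulant series of $a\cdot g_0$. Assumption~\ref{as:noise} thus asks that the cumulants of the signal have a larger exponential growth rate than those of the noise, and none of the latter has to vanish. Quantitative links between zero-free regions and Gaussianity, of which Proposition~\ref{prop:bounded} uses an elementary instance, are developed in \cite{MS19}.

Separating the factors of a convolution through the zeros of its transform is the principle of the zero-sheet method of Lane and Bates \cite{LB87}. Replacing individual zeros by contour integrals is a standard numerical device \cite{DL67}. The contribution here is to turn these zeros into instruments that remain valid under arbitrary temporal dependence of the noise, and to determine the resulting threshold and rate.

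\subsection{Limitations}

As in \cite{TKY}, the observables must span an invariant subspace. For recent work on dictionaries without this property, see \cite{CMT26}. Outside Assumption~\ref{as:white}, we also need the noise to be independent of the state. Theorem~\ref{thm:main} requires exponential moments, which excludes some polynomial observables on unbounded phase spaces, and Theorem~\ref{thm:variance} removes this requirement only for signals with imaginary zeros. Finally, our constants are not explicit and may grow quickly with $n$ and with the noise level. We have not studied the numerical performance of the algorithms.

\section{Conclusion}
\label{sec:conclusion}

We have shown that consistent stochastic Koopman analysis does not require white observation noise. Contour DMD recovers the Koopman matrix under independent noise of unrestricted temporal structure, without a rank condition, and at the rate $m^{-1/2}$ when the correlations of the state are summable. The amount of noise that can be removed is set by the first zero of the moment generating function of the signal, and no method can move this threshold.

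\appendix*
\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:decouple}}

We use the following fact. Let $(d_t)$ be martingale differences of bounded variance, and let $(v_t)$ be deterministic with $\sum_t|v_t|^2=O(m)$. Then $\sum_{t\ge1}|v_t|^2/t^2<\infty$, so martingale convergence and Kronecker's lemma give $m^{-1}\sum_tv_td_t\to0$ almost surely. Conditioning on the noise and taking $d_t=e_{t+j}\phi(x_t)$ proves the second assertion.

For the first assertion, assume $\int\phi\,d\mu=0$. In case (a), the ergodic theorem shows that $v_0$ is square integrable and that the average tends to $\E[\phi(x_0)v_0]$. This is zero by independence. In case (b), condition on the noise and write, for $t\ge\tau$,
\begin{equation*}
\phi(x_t)=\sum_{l=0}^{\tau-1}\bigl[\cK^l\phi(x_{t-l})-\cK^{l+1}\phi(x_{t-l-1})\bigr]+\cK^\tau\phi(x_{t-\tau}).
\end{equation*}
For each $l$, the bracket is a martingale difference sequence in $t$, so it contributes zero in the limit. By the Cauchy--Schwarz inequality and the ergodic theorem, the last term contributes at most $C\|\cK^\tau\phi\|_{L^2(\mu)}$, with $C$ independent of $\tau$. Let $\tau\to\infty$.

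\subsection{Proof of Lemma~\ref{lem:factor}}

Fix $\zeta$ and use the identities in Eq.~\eqref{eq:split}. Take $\phi=e^{\zeta\cdot g}$, and take $v_t=e^{\zeta\cdot w_t}$ or $v_t=u_{t+j}e^{\zeta\cdot w_t}$. In case (i), these satisfy the hypotheses of Lemma~\ref{lem:decouple} by Eq.~\eqref{eq:elem}. In case (ii), they do so because the exponentials have modulus one. Hence Eq.~\eqref{eq:factor} holds almost surely on a countable dense set of $\zeta$.

In case (i), Eq.~\eqref{eq:elem}, the inequality $e^{T|y_t|}\le e^{2T|g_t|}+e^{2T|w_t|}$, and the ergodic theorem bound all the functions on compact subsets of $\cB_T$, uniformly in $m$. Being holomorphic, they are equicontinuous there. In case (ii), the functions and their first derivatives are bounded by a constant times $1+m^{-1}\sum_{t\le m+1}(|g_t|^2+|w_t|^2)$, so they are again equicontinuous. In both cases, uniform convergence on compact sets follows.

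\subsection{Proof of Lemma~\ref{lem:contour}}

We claim that there are $\delta_0,\epsilon,p>0$ such that, under the hypotheses of the lemma, $r(a)$ is defined and
\begin{equation}\label{eq:claim}
r(a)\le T'-\epsilon,\qquad \min_{|z|\le r(a)}|\hat M_w(za)|\ge\epsilon,\qquad
\min_{|z|=r(a)}|\hat M_y(za)|\ge\epsilon\kappa^p .
\end{equation}
Otherwise, for each $k$ there are a data set, a direction $a^{(k)}$, and $\kappa_k\in(0,\kappa_0]$ that violate the claim with $\delta_0=\epsilon=1/k$ and $p=k$. By Montel's theorem, we can pass to a subsequence along which $a^{(k)}\to a$ and $\hat M_w\to N$ locally uniformly on $\cB_{T'}$. The limit satisfies $|N|\ge\beta$ on $\cD_{\kappa_0}$. The functions $h_k(z)=\hat M_y(za^{(k)})$ then converge locally uniformly on $|z|<T'$ to $h(z)=M_g(za)N(za)$.

Choose $r_1\in((1+\kappa_0)\rho(a),T')$ such that $N(za)\ne0$ for $|z|\le r_1$ and $h(z)\ne0$ for $|z|=r_1$. The smallest modulus of a zero of $h$ is $\rho(a)$. By Hurwitz's theorem, $\hat\rho_k=\hat\rho(a^{(k)})$ is defined for large $k$ and tends to $\rho(a)$. So $r(a^{(k)})<r_1$ for large $k$, and the first two inequalities in Eq.~\eqref{eq:claim} hold with a fixed positive $\epsilon$.

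Let $\nu$ be the number of zeros of $h$ in $|z|<r_1$, counted with multiplicity. For large $k$, the function $h_k$ has exactly $\nu$ zeros $z_1,\dots,z_\nu$ there. The minimum modulus principle, applied to $h_k(z)/\prod_l(z-z_l)$, gives
\begin{equation*}
|h_k(z)|\ge\epsilon'\prod_{l=1}^\nu|z-z_l|\qquad(|z|\le r_1),
\end{equation*}
with $\epsilon'>0$ independent of $k$. The interval $[\hat\rho_k,(1+\kappa_k)\hat\rho_k]$ contains a radius at distance at least $\kappa_k\hat\rho_k/(2\nu+2)$ from every $|z_l|$. On the circle of this radius, $|h_k|\ge\epsilon''\kappa_k^\nu$ with a fixed $\epsilon''>0$. The same bound holds on the maximizing circle. For large $k$, it exceeds $\kappa_k^k/k$. This contradiction proves the claim.

By Eq.~\eqref{eq:claim}, the function $U(za)/\hat M_w(za)$ is holomorphic on $|z|\le r(a)$, so its contour integral vanishes. On the contour,
\begin{equation*}
\frac F{\hat M_y}-\frac U{\hat M_w}=\frac{F-M_gU}{\hat M_y}-\frac{U(\hat M_y-M_g\hat M_w)}{\hat M_y\hat M_w},
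\end{equation*}
and Eq.~\eqref{eq:claim} gives the second bound in Eq.~\eqref{eq:contour}. Finally, the components of $F_0$ are fixed linear combinations of the first derivatives of $\hat M_y$, and $\|\hat M_y\|_\infty\le\Lambda\|M_g\|_\infty+\delta_0$. Cauchy's estimates bound $F_0$ on $|\zeta|\le T'-\epsilon$, which gives the first bound.

\begin{thebibliography}{99}
\bibitem{Mezic05} I. Mezi\'c, Nonlinear Dyn. {\bf 41}, 309 (2005).
\bibitem{Rowley09} C. W. Rowley, I. Mezi\'c, S. Bagheri, P. Schlatter, and D. S. Henningson, J. Fluid Mech. {\bf 641}, 115 (2009).
\bibitem{Schmid10} P. J. Schmid, J. Fluid Mech. {\bf 656}, 5 (2010).
\bibitem{Dawson16} S. T. M. Dawson, M. S. Hemati, M. O. Williams, and C. W. Rowley, Exp. Fluids {\bf 57}, 42 (2016).
\bibitem{Hemati17} M. S. Hemati, C. W. Rowley, E. A. Deem, and L. N. Cattafesta, Theor. Comput. Fluid Dyn. {\bf 31}, 349 (2017).
\bibitem{TKY} N. Takeishi, Y. Kawahara, and T. Yairi, Subspace dynamic mode decomposition for stochastic Koopman analysis, Phys. Rev. E {\bf 96}, 033310 (2017), arXiv:1705.04908.
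\bibitem{WM} M. Wanner and I. Mezi\'c, Robust approximation of the stochastic Koopman operator, arXiv:2011.00078.
\bibitem{Zhang25} Y. Zhang, X. Zhang, J. Liu, and N. Li, Sample efficient algorithms for linear system identification under noisy observations, arXiv:2504.09057.
\bibitem{GLL} E. Gassiat, S. Le Corff, and L. Leh\'ericy, Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space, arXiv:1902.01070.
\bibitem{Geary42} R. C. Geary, Inherent relations between random variables, Proc. R. Irish Acad. A {\bf 47}, 63 (1942).
\bibitem{Reiersol50} O. Reiers{\o}l, Identifiability of a linear relation between variables which are subject to error, Econometrica {\bf 18}, 375 (1950).
\bibitem{Deistler86} M. Deistler, Linear dynamic errors-in-variables models, J. Appl. Probab. {\bf 23A}, 23 (1986).
\bibitem{Mendel91} J. M. Mendel, Tutorial on higher-order statistics (spectra) in signal processing and system theory, Proc. IEEE {\bf 79}, 278 (1991).
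\bibitem{Bierens82} H. J. Bierens, Consistent model specification tests, J. Econometrics {\bf 20}, 105 (1982).
\bibitem{Sato} K. Sato, {\em L\'evy Processes and Infinitely Divisible Distributions} (Cambridge University Press, 1999).
\bibitem{MS19} M. Michelen and J. Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020.
\bibitem{LB87} R. G. Lane and R. H. T. Bates, Automatic multidimensional deconvolution, J. Opt. Soc. Am. A {\bf 4}, 180 (1987).
\bibitem{DL67} L. M. Delves and J. N. Lyness, A numerical method for locating the zeros of an analytic function, Math. Comp. {\bf 21}, 543 (1967).
\bibitem{CMT26} S. Chen, I. Mezi\'c, and S. Tang, Beyond invariant dictionary: Data-driven Koopman spectral recovery with filtered extended dynamic mode decomposition, arXiv:2608.02661.
\end{thebibliography}

\end{document}
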